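\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short proofs for gradient methods exploiting spectral properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Dai, Liu and Zhang introduced a stepsize which, along the Dai--Yang gradient method for a convex quadratic, tends to the reciprocal of the largest eigenvalue of the Hessian. Their proof relies on Dai and Yang's complete description of the limiting gradient directions. We give a direct proof that does not need this description. One identity, obtained by expanding a square, shows that the difference of two consecutive normalized gradients is an approximate eigenvector, and one gradient component identifies the eigenvalue. The Dai--Yang limits then follow as a consequence. We also reprove the $R$-linear convergence of the two methods built on this stepsize. A single inequality for a weighted norm replaces the usual induction over the eigenvalues and gives a bound independent of the dimension.
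\end{abstract}

\noindent\textbf{AMS classification:} 90C20; 90C25

\section{Introduction}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite and $b\in\mathbb{R}^n$. Our subject is the quadratic problem
\begin{equation}\label{pro}
  \min~~f(x)=\frac12x^TAx-b^Tx.
\end{equation}
Write $0<\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $A$, $\xi_1,\dots,\xi_n$ for corresponding orthonormal eigenvectors, and $\kappa=\lambda_n/\lambda_1$. We assume $\kappa>1$, since otherwise each stepsize below solves \eqref{pro} in one step. A gradient method sets $x_{k+1}=x_k-\alpha_kg_k$ with $g_k=\nabla f(x_k)$. The gradient and its components $\mu_i^k=\xi_i^Tg_k$ then obey
\begin{equation}\label{itr}
  g_{k+1}=(I-\alpha_kA)g_k,\qquad \mu_i^{k+1}=(1-\alpha_k\lambda_i)\mu_i^k.
\end{equation}

For the steepest descent (SD) stepsize $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$, Akaike \cite{akaike} and Forsythe \cite{forsythe} proved that the normalized gradients alternate in the limit between two directions. Dai and Yang \cite{daiyang} obtained an analogous result for the stepsize
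\begin{equation}\label{aopt}
  \alpha_k^{AOPT}=\frac{\|g_k\|}{\|Ag_k\|}.
\end{equation}
Under the condition
\begin{equation}\label{start}
  \mu_1^1\ne0,\qquad\mu_n^1\ne0,
\end{equation}
they showed that $\alpha_k^{AOPT}\to2/(\lambda_1+\lambda_n)$ and that the odd and even normalized gradients converge to explicit combinations of $\xi_1$ and $\xi_n$.

Building on this, Huang, Dai, Liu and Zhang \cite{hdlz} defined
\begin{equation}\label{bar}
  \bar\alpha_k=\frac{d_k^Td_k}{d_k^TAd_k},\qquad
  d_k=\frac{g_{k-1}}{\|g_{k-1}\|}-\frac{g_k}{\|g_k\|}.
\end{equation}
Their main theorem \cite[Theorem 2.2]{hdlz} states that $\bar\alpha_k\to1/\lambda_n$ along the method \eqref{aopt} whenever \eqref{start} holds. Their proof, the only one we know, substitutes the Dai--Yang limits into \eqref{bar}. A complete proof by that route must first show that the stepsizes converge, that all interior components of the normalized gradient vanish in the limit, and that the two remaining components have the stated limits.

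The same paper combines \eqref{aopt} and \eqref{bar} into a monotone and a nonmonotone method. It deduces their $R$-linear convergence \cite[Theorem 3.1]{hdlz} from Dai's theorem on Property (A) \cite{dai}. That theorem extends the componentwise induction which Raydan \cite{raydan} and Dai and Liao \cite{dailiao} used for the Barzilai--Borwein (BB) method \cite{bb}. Li and Sun \cite{lisun} shortened the induction considerably and obtained the factor $1-1/\kappa$ for the BB method, and Li and Huang \cite{lihuang} obtained this factor for a wide class of stepsizes. For the pure BB rules, Yang and Yuan recently found the sharp factor $(\kappa-1)/(\kappa+1)$ \cite{yy1}. They also gave a convergence proof that combines a Lyapunov function with compactness and an induction over the spectrum \cite{yy2}.

In this paper we prove both theorems of \cite{hdlz} from \eqref{itr} alone. The proof of the main theorem follows one scalar sequence and one gradient component. It does not need the convergence of the stepsizes or of the normalized gradients, and it never examines their accumulation points. The proof of $R$-linear convergence uses neither an induction over the spectrum nor compactness.

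Several ingredients are borrowed. For the SD method it is classical to use a monotone quantity of the normalized iteration and to identify the extreme eigenvalues by the growth of a component \cite{akaike,forsythe}. Faber, Liesen and Tich\'y \cite[Theorems 3.3 and 3.4]{flt} compare iterates two steps apart by using the orthogonality of consecutive iterates. Lemma \ref{lm} is a counterpart of their computation for \eqref{aopt}, where orthogonality fails. As we recall it, the analysis in \cite{daiyang} already uses the monotonicity of the quantity $\beta_k$ below. We did not have the full text of that paper at hand, and we claim no credit for this monotonicity. Finally, the observation that a long step forces the low components to dominate the high ones underlies \cite{raydan,dailiao,lisun}. Our contribution there is to use it in a single weighted norm.

Section \ref{sec2} proves the spectral property of $\bar\alpha_k$ and recalls the two methods. Section \ref{sec3} proves their convergence, and Section \ref{sec4} concludes.

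\section{Method for quadratics}\label{sec2}

\subsection{Spectral property of $\bar\alpha_k$}

Throughout this subsection the stepsize is \eqref{aopt}. For $g_k\ne0$ put
\[
  u_k=\frac{g_k}{\|g_k\|},\qquad
  \sigma_k=\|Au_k\|\in[\lambda_1,\lambda_n],\qquad
  \rho_k=\|\sigma_ku_k-Au_k\|.
\]
Since $\alpha_k^{AOPT}=1/\sigma_k$, we have $g_{k+1}\ne0$ exactly when $\rho_k>0$. In that case \eqref{itr} becomes
\begin{equation}\label{rec}
  \rho_ku_{k+1}=\sigma_ku_k-Au_k.
\end{equation}
Expanding $\rho_k^2$ gives
\begin{equation}\label{beta}
  \beta_k:=\frac{\rho_k^2}{\sigma_k}=2(\sigma_k-u_k^TAu_k)<2\sigma_k.
\end{equation}
Thus $\rho_k<\sqrt2\,\sigma_k$, and both $\rho_k$ and $\beta_k$ are bounded.

\begin{lemma}\label{lm}
If $g_1\ne0$ is not an eigenvector of $A$, then $\rho_k>0$ for all $k$, and
\[
  e_k:=\rho_{k+1}u_{k+2}-\rho_ku_k\to0,\qquad
  \rho_{k+1}-\rho_k\to0,\qquad
  \sigma_{k+1}-\sigma_k\to0.
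\]
\end{lemma}

\begin{proof}
By hypothesis $\rho_1>0$. Suppose $\rho_k>0$. The vectors $\sigma_ku_k$ and $Au_k$ have equal length, so their sum is orthogonal to their difference $\rho_ku_{k+1}$. Hence
\begin{equation}\label{half}
  \sigma_ku_k^Tu_{k+1}=-u_k^TAu_{k+1}=\frac{\rho_k}{2}.
\end{equation}
Using \eqref{half} for the cross term, we obtain
\begin{align}
  \|(\sigma_{k+1}I-A)u_{k+1}-\rho_ku_k\|^2
  &=\rho_{k+1}^2-\rho_k^2\Big(\frac{\sigma_{k+1}}{\sigma_k}+1\Big)+\rho_k^2\nonumber\\
  &=\sigma_{k+1}(\beta_{k+1}-\beta_k).\label{key}
\end{align}
So $\beta_{k+1}\ge\beta_k>0$. By induction every $\rho_k$ is positive, and the bounded nondecreasing sequence $\{\beta_k\}$ has a positive limit. The left side of \eqref{key} is $\|e_k\|^2$, whence $e_k\to0$. The other two limits follow from $|\rho_{k+1}-\rho_k|\le\|e_k\|$ and $\sigma_k=\rho_k^2/\beta_k$.
\end{proof}

Condition \eqref{start} implies that $g_1$ is not an eigenvector, so the next result contains \cite[Theorem 2.2]{hdlz}. Multiple eigenvalues are allowed.

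\begin{theorem}\label{th1}
Apply the method \eqref{aopt} to problem \eqref{pro}. If $\mu_n^1\ne0$ and $g_1$ is not an eigenvector of $A$, then $\bar\alpha_k$ is defined for all $k\ge2$ and
\[
  \lim_{k\to\infty}\bar\alpha_k=\frac1{\lambda_n}.
\]
\end{theorem}

\begin{proof}
Let $\tau_k=\sigma_k+\rho_k$ and recall that $d_{k+1}=u_k-u_{k+1}$. Relation \eqref{rec} at $k$ and $k+1$, together with Lemma \ref{lm}, gives
\begin{equation}\label{res}
  (A-\tau_kI)d_{k+1}=e_k+(\sigma_k-\sigma_{k+1})u_{k+1}\to0,
\end{equation}
while $\|d_{k+1}\|^2=2-\rho_k/\sigma_k>2-\sqrt2$ by \eqref{half}. The two numbers
\[
  |\bar\alpha_{k+1}^{-1}-\tau_k|\qquad\text{and}\qquad\min_i|\lambda_i-\tau_k|
\]
are at most $\|(A-\tau_kI)d_{k+1}\|/\|d_{k+1}\|$, so both tend to zero. Since also $\tau_{k+1}-\tau_k\to0$, the eigenvalue nearest to $\tau_k$ is eventually constant. Therefore $\tau_k$ and $\bar\alpha_k^{-1}$ converge to one eigenvalue $\lambda$.

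To identify $\lambda$, take the inner product of \eqref{rec} with $\xi_n$:
\begin{equation}\label{top}
  \xi_n^Tu_{k+1}=\frac{\sigma_k-\lambda_n}{\rho_k}\,\xi_n^Tu_k
  =-\Big(1+\frac{\lambda_n-\tau_k}{\rho_k}\Big)\xi_n^Tu_k.
\end{equation}
Here $\sigma_k<\lambda_n$, because $\|Au_k\|=\lambda_n$ would force $Au_k=\lambda_nu_k$ and $\rho_k=0$. As $\mu_n^1\ne0$, it follows that $\xi_n^Tu_k$ never vanishes. If $\lambda<\lambda_n$, then \eqref{top} and the boundedness of $\rho_k$ make $|\xi_n^Tu_k|$ grow geometrically for large $k$. This contradicts $\|u_k\|=1$, so $\lambda=\lambda_n$.
\end{proof}

A change of sign gives the companion result \cite[Theorem 2.3]{hdlz}.

\begin{theorem}\label{th2}
Apply the method \eqref{aopt} to problem \eqref{pro}, and let $\hat d_k=u_{k-1}+u_k$ and $\hat\alpha_k=\hat d_k^T\hat d_k/\hat d_k^TA\hat d_k$. If $\mu_1^1\ne0$ and $g_1$ is not an eigenvector of $A$, then
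\[
  \lim_{k\to\infty}\hat\alpha_k=\frac1{\lambda_1}.
\]
\end{theorem}

\begin{proof}
Let $\hat\tau_k=\sigma_k-\rho_k$. By \eqref{rec}, $(A-\hat\tau_kI)\hat d_{k+1}$ is the negative of the vector in \eqref{res}. By \eqref{half}, $\|\hat d_{k+1}\|^2=2+\rho_k/\sigma_k>2$. As before, $\hat\tau_k$ and $\hat\alpha_k^{-1}$ converge to one eigenvalue $\lambda$. Moreover $\sigma_k>\lambda_1$ because $\rho_k>0$, and
\begin{equation}\label{bot}
  \xi_1^Tu_{k+1}=\frac{\sigma_k-\lambda_1}{\rho_k}\,\xi_1^Tu_k
  =\Big(1+\frac{\hat\tau_k-\lambda_1}{\rho_k}\Big)\xi_1^Tu_k.
\end{equation}
So $\xi_1^Tu_k$ never vanishes, and it would be unbounded if $\lambda>\lambda_1$.
\end{proof}

\begin{remark}
The Dai--Yang limits, quoted in \cite[Lemma 2.1]{hdlz}, can now be read off. Under \eqref{start} we have shown $\sigma_k+\rho_k\to\lambda_n$ and $\sigma_k-\rho_k\to\lambda_1$. Hence $\alpha_k^{AOPT}\to2/(\lambda_1+\lambda_n)$ and
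\[
  \frac{\|\hat d_k\|^2}{4}\to c_1:=\frac{\lambda_1+3\lambda_n}{4(\lambda_1+\lambda_n)},\qquad
  \frac{\|d_k\|^2}{4}\to c_2:=\frac{3\lambda_1+\lambda_n}{4(\lambda_1+\lambda_n)}.
\]
Also $(A-\lambda_1I)\hat d_k\to0$, $(A-\lambda_nI)d_k\to0$ and $2u_k=\hat d_{k+1}+d_{k+1}$. If $\lambda_1$ and $\lambda_n$ are simple, the signs in \eqref{top} and \eqref{bot} therefore give
\[
  u_k=\operatorname{sign}(\mu_1^1)\sqrt{c_1}\,\xi_1
  +(-1)^{k-1}\operatorname{sign}(\mu_n^1)\sqrt{c_2}\,\xi_n+o(1).
\]
The same holds for multiple eigenvalues if $\xi_1$ and $\xi_n$ are chosen along the projections of $g_1$ onto the two extreme eigenspaces.
\end{remark}

\subsection{The algorithms}

Given positive integers $h$ and $s$, the two methods analyzed in \cite{hdlz} take
\begin{equation}\label{alg}
  \alpha_k=
  \begin{cases}
    \alpha_\nu^{AOPT},&\text{if $\operatorname{mod}(k,h+s)<h$};\\
    \min\{\alpha_\nu^{AOPT},\bar\alpha_{k-1}\},&\text{otherwise}.
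  \end{cases}
\end{equation}
The monotone method has $\nu=k$ and the nonmonotone method has $\nu=k-1$. The formula makes sense for $k\ge3$, and we allow the first two stepsizes to be arbitrary. If $d_{k-1}=0$, the undefined term $\bar\alpha_{k-1}$ is omitted from the minimum.

The stepsizes \eqref{aopt} and \eqref{bar} are always at least $1/\lambda_n$, and $\alpha_\nu^{AOPT}\le\alpha_\nu^{SD}$ by the Cauchy--Schwarz inequality. So for $k\ge3$ both methods satisfy
\begin{equation}\label{cond}
  \frac1{\lambda_n}\le\alpha_k\le\alpha_\nu^{SD}\qquad\text{for some }\nu\in\{k-1,k\}.
\end{equation}

\section{Convergence}\label{sec3}

Condition \eqref{cond} is all that we use. We measure the gradient by
\[
  E_k=g_k^TA^{-p}g_k=\sum_{i=1}^n\lambda_i^{-p}(\mu_i^k)^2
\]
with a large exponent $p>0$, so that the components which a step can amplify carry little weight. The following result contains \cite[Theorem 3.1]{hdlz}.

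\begin{theorem}\label{th3}
Let a gradient method for problem \eqref{pro} satisfy \eqref{cond} for all $k\ge k_0$, as both methods \eqref{alg} do. Unless $g_k=0$ for some $k$, the gradients converge to zero $R$-linearly, with
\[
  \limsup_{k\to\infty}\|g_k\|^{1/k}\le\theta:=1-\frac1\kappa.
\]
\end{theorem}

\begin{proof}
Fix $k>k_0$, and let $L=\{i:\alpha_k\lambda_i<1\}$ and $H=\{i:\alpha_k\lambda_i>1+\theta\}$. The lower bound in \eqref{cond} gives $1-\alpha_k\lambda_i\le\theta$ for all $i$. The upper bound then gives
\[
  0\le\sum_{i=1}^n(1-\alpha_k\lambda_i)(\mu_i^\nu)^2
  \le\theta\sum_{i\in L}(\mu_i^\nu)^2-\theta\sum_{i\in H}(\mu_i^\nu)^2.
\]
By the definitions of $H$ and $L$, it follows that
\[
  \sum_{i\in H}\lambda_i^{-p}(\mu_i^\nu)^2
  \le\Big(\frac{\alpha_k}{1+\theta}\Big)^p\sum_{i\in L}(\mu_i^\nu)^2
  \le(1+\theta)^{-p}E_\nu.
\]
For $i\notin H$ we have $|\mu_i^{k+1}|\le\theta|\mu_i^k|$. For $i\in H$ we use $|\mu_i^{k+1}|\le\kappa^2|\mu_i^\nu|$, which holds because $\alpha_{k-1},\alpha_k\in(0,1/\lambda_1]$. Summing over $i$ yields
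\begin{equation}\label{energy}
  E_{k+1}\le\theta^2E_k+\delta E_\nu,\qquad \delta=\kappa^4(1+\theta)^{-p}.
\end{equation}
Given $\gamma\in(\theta^2,1)$, choose $p$ so large that $\theta^2\gamma+\delta\le\gamma^2$. Choose $C$ such that $E_k\le C\gamma^k$ for $k=k_0$ and $k=k_0+1$. By \eqref{energy} this bound holds for all later $k$, so $\|g_k\|^2\le\lambda_n^pC\gamma^k$. Since $\gamma\in(\theta^2,1)$ was arbitrary, the theorem follows.
\end{proof}

\begin{remark}
The constants are explicit. Suppose that $\kappa\ge2$ and that \eqref{cond} holds for all $k\ge1$, with $\nu=1$ when $k=1$. Then \eqref{energy} holds for all $k\ge1$. For $p=\log(4\kappa^5)/\log(3/2)$ we have $\delta\le1/(4\kappa)\le\theta^2(1-\theta)$. Hence $E_k\le\theta^{k-1}E_1$, and
\[
  \|g_k\|^2\le\kappa^p\Big(1-\frac1\kappa\Big)^{k-1}\|g_1\|^2.
\]
Thus $\|g_k\|\le\epsilon\|g_1\|$ after $O(\kappa\log^2\kappa+\kappa\log(1/\epsilon))$ iterations, whatever the dimension. This also covers the BB method started with an SD step. For that method, Li and Sun \cite{lisun} prove the asymptotically stronger estimate $\|g_k\|=O(\theta^k)$, with a constant built recursively over the $n$ components. Dimension-free $R$-linear convergence of the BB method is known by other arguments \cite{ak,yy1}.
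\end{remark}

\section{Conclusions}\label{sec4}

The limit $\bar\alpha_k\to1/\lambda_n$ comes from the fact that $g_k$ and $\alpha_k^{AOPT}Ag_k$ have equal length. This gives the identity \eqref{key}, which makes $d_k$ an approximate eigenvector. The limiting directions of the Dai--Yang method are not needed beforehand, and they follow from the same argument. The $R$-linear convergence of the methods \eqref{alg} reduces to the inequality \eqref{energy}. Together these arguments prove all three theorems of \cite{hdlz} without the Dai--Yang lemma or Property (A).

\end{document}
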